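# Optimal Acceleration of Fixed Point Iterations for a System of Generalized Nonlinear Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

Kim and Kim solve a system of two mixed variational inequalities by the Mann iteration for a contraction $F$, the composition of two forward–backward mappings. For all step sizes allowed by their theorem, we determine up to absolute constants how many evaluations of $F$ the best deterministic method needs. We assume that the Hilbert space is infinite-dimensional, that both inequalities have the same monotonicity, Lipschitz and perturbation constants $k,s,l$, and that $s\ge 4k$. With $\kappa=s/(k-l)$, the cost of accuracy $\varepsilon$ at the most favourable step sizes has order $\kappa^{3/2}\log(1/\varepsilon)$, while the Mann iteration needs at least order $\kappa^{2}\log(1/\varepsilon)$. The lower bound $\kappa^{3/2}$ persists if the two forward–backward mappings may be evaluated separately. If evaluations carry arbitrarily small errors, it also holds when the resolvents are projections onto a simplex.

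*Keywords:* System of mixed variational inequalities, Mann iteration with errors, forward–backward mapping, lower complexity bound, acceleration

*2020 Mathematics Subject Classification:* 49J40, 47J25, 90C60

## 1. Introduction and Preliminaries

A variational inequality is often solved by rewriting it as a fixed point equation for a forward–backward mapping. Many iterations can then be applied to the same mapping, among them those of Picard, Mann, Ishikawa and Halpern and their inertial variants. It is natural to ask how much can be gained by this choice.

In 2004, Kim and Kim [8] extended a system of Verma [18] to a system of two mixed variational inequalities with Lipschitz perturbations. The two step sizes belong to their problem, since the solution in general depends on them. They reduced the system to the fixed point equation of a contraction $F$ and proved that the Mann iteration with errors converges. Later papers, such as [1] and [9], treat wider classes of systems. We know of no earlier work that determines the best rate obtainable from $F$.

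In this paper we construct examples that bound the speed of every deterministic method based on $F$, and we give a method that attains the bound up to an absolute constant. For general contractions the linear rate of the Picard iteration cannot be improved (Park and Ryu [14]). For $F$ it can, because its resolvents come from a convex function.

The closest work on lower bounds is that of Azizian et al. [3]. They bound rates for affine problems in terms of the spectrum, and they obtain local acceleration when the spectrum lies in a thin ellipse. The globally accelerated methods for variational inequalities in [6] and [11] use a decomposition of the operator into a gradient and a remainder. Evaluations of $F$ do not provide such a decomposition.

Let $H$ be a real Hilbert space, and fix constants $0\le l<k\le s$. We study the problem of finding $x^*,y^*\in H$ such that, for all $x\in H$,

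$$
\begin{cases}
\langle \rho(A+S)y^*+x^*-y^*,\,x-x^*\rangle\ge\rho\varphi(x^*)-\rho\varphi(x),\\
\langle \gamma(B+T)x^*+y^*-x^*,\,x-y^*\rangle\ge\gamma\varphi(y^*)-\gamma\varphi(x).
\end{cases}\tag{1}
$$

The parentheses are placed as in [8, Lemma 1.5]. Two special cases will be considered.

(I) If $l=0$, we may take $A=B=0$. This is problem (2) of [8].

(II) If $\varphi$ is the indicator function of a nonempty closed convex set $K$, we obtain problem (3) of [8], and problem (4) when also $A=B=0$.

**Definition 1.1.** The data $(\varphi,A,B,S,T)$ are *admissible* if $\varphi$ is proper, convex and lower semicontinuous, $A,B:H\to H$ are $l$-Lipschitz, and $S,T:H\to H$ are $k$-strongly monotone and $s$-Lipschitz.

For these constants, condition (8) of [8] reads

$$
0<\rho,\gamma<\bar\rho:=\frac{2(k-l)}{s^2-l^2},\tag{2}
$$

because $\bar\rho l\le 2l/(s+l)<1$. We assume (2) throughout. Put $J^\lambda=(I+\lambda\partial\varphi)^{-1}$ and

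$$
G_1=J^\rho(I-\rho(A+S)),\qquad G_2=J^\gamma(I-\gamma(B+T)),\qquad F=G_1G_2 .
$$

The mappings $I-\lambda(A+S)$ and $I-\lambda(B+T)$ have Lipschitz constant $\theta(\lambda)=\sqrt{1-2\lambda k+\lambda^2s^2}+\lambda l$. We have $\theta<1$ on $(0,\bar\rho)$ and $\theta(\bar\rho)=1$. Hence (1) has exactly one solution, given by $x^*=Fx^*$ and $y^*=G_2x^*$ [8, Theorem 2.1]. For standard facts on resolvents and Moreau envelopes we refer to [4].

Set $\mu=k-l$, $\kappa=s/\mu$ and

$$
\eta=(\rho+\gamma)s,\qquad
\delta=\mu\rho\Big(1-\frac\gamma{\bar\rho}\Big)+\mu\gamma\Big(1-\frac\rho{\bar\rho}\Big).\tag{3}
$$

Then $0<\delta\le\mu\bar\rho\le2$. Our main result, Theorem 3.6, says that if $\dim H=\infty$ and $s\ge4k$, the optimal number of evaluations of $F$ has order

$$
\frac{\sqrt\eta}{\delta}\,\log\frac1\varepsilon
=\frac{\sqrt{(\rho+\gamma)s}}{(\rho+\gamma)(k-l)-\rho\gamma(s^2-l^2)}\,\log\frac1\varepsilon .
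$$

**Definition 1.2.** A *one-map method with $n$ calls* is a deterministic procedure that knows $k,s,l,\rho,\gamma$ but not the data. In each call it chooses a point $z\in H$ and a positive tolerance, and receives a point within that tolerance of $Fz$. After $n$ calls it returns $\hat x\in H$. All choices may depend arbitrarily on earlier answers. A *two-map method* may ask in each call for any one of $G_1z$, $G_2z$, $Fz$. The *worst-case error* is the supremum of $\|\hat x-x^*\|$ over admissible data with $\|x^*\|\le1$ and over all permitted answers.

The iterations named above, applied to $F$, are one-map methods. Methods that evaluate the operators and the resolvents separately are not covered by this definition.

We need three lemmas. The first is the resisting oracle argument of Nemirovsky and Yudin [12], adapted to (1).

**Lemma 1.3.** *Let admissible data be given on a separable Hilbert space $E$, with $\|x^*\|=1$. Let $E_0\subset E_1\subset\cdots$ be closed subspaces of $E$. Consider a method with $n$ calls on an infinite-dimensional space $H$, and suppose that $G(E_j)\subset E_{j+1}$ for all $j$ and each $G\in\{G_1,G_2,F\}$ that the method may call. Then there are admissible data on $H$, whose solution has first component of norm one, on which the method with exact answers has error at least $\operatorname{dist}(x^*,E_n)$.*

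**Proof.** For a linear isometry $U:E\to H$, put $Q=I-UU^*$. The data

$$
\varphi\circ U^*,\quad UAU^*,\quad UBU^*,\quad USU^*+kQ,\quad UTU^*+kQ
$$

are admissible and have solution $(Ux^*,Uy^*)$. Each $G$ becomes $UGU^*+c_GQ$, where the number $c_G$ depends only on $k,\rho,\gamma$.

We define $U$ in stages, always leaving its range with infinite codimension. Choose it on $E_0$ first. Suppose that $U$ is defined on $E_{j-1}$ and the method makes its $j$th call, at $z_j$. We require all later extensions to map $E_{j-1}^\perp$ into $z_j^\perp$. Then $U^*z_j\in E_{j-1}$, and both $U^*z_j$ and $Qz_j$ are already determined. Extend $U$ to $E_j$, subject to the finitely many requirements made so far. Since $GU^*z_j\in E_j$, the exact answer is now determined.

After $n$ calls, require also that $E_n^\perp$ be mapped into $\hat x^\perp$, and extend $U$ to $E$. Then $U^*\hat x\in E_n$, and
$\|\hat x-Ux^*\|\ge\|U^*\hat x-x^*\|\ge\operatorname{dist}(x^*,E_n)$. □

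Our examples are built from the rational function

$$
\chi(p)=p^2+\frac p{1+p},\qquad 
\chi(it)=-\frac{t^4}{1+t^2}+i\,\frac t{1+t^2}\quad(t\in\mathbb R).\tag{4}
$$

On the imaginary axis, $\operatorname{Re}\chi\le0$ and $|\operatorname{Im}\chi|\le\frac12$. On $[0,\infty)$, $\chi$ is increasing and $p\le\chi(p)\le p+p^2$.

**Lemma 1.4.** *Let $0<c\le1$. Then $1-c\chi$ has exactly one zero $p_c$ in the closed right half-plane, and it is simple and positive. The function $b_c(p)=(p_c-p)/(p_c+p)$ satisfies*

$$
b_c(r)\ge e^{-6r\sqrt c}\qquad(0\le r\le\tfrac14).
$$

**Proof.** The zeros are the roots of $p^3+p^2+(1-1/c)p-1/c$. There is a positive root $p_c$. The other two have sum $-1-p_c<0$ and product $1/(cp_c)>0$, so they lie in the open left half-plane.

At $p=1/(2\sqrt c)$ we have $\chi(p)\le p+p^2<1/c$. Thus $p_c\ge1/(2\sqrt c)$ and $r/p_c\le 2r\sqrt c\le\frac12$. It remains to use $(1-u)/(1+u)\ge e^{-3u}$ for $0\le u\le\frac12$. □

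We regard $L^2(\mathbb R;\mathbb C)$ as a real Hilbert space, and we identify a function of $p$ with its values at $p=it$. Let $\mathcal H^2\subset L^2(\mathbb R;\mathbb C)$ be the Hardy space of the right half-plane. It contains every rational function that vanishes at infinity and has no pole in the closed right half-plane. For $r>0$, the unit vector

$$
\xi_r=\sqrt{r/\pi}\,(p-r)^{-1}
$$

is orthogonal to $\mathcal H^2$. The next lemma is an $L^2$ form of the classical Bernstein–Walsh argument.

**Lemma 1.5.** *Let $b$ be a finite product of factors $(a-p)/(a+p)$ with $a>0$, and put $E_j=b^{-j}\mathcal H^2$. Let $g$ be rational and bounded on the imaginary axis. Suppose that $g(r)=1$ and that $bg$ has no pole in the right half-plane. Then the $E_j$ are increasing closed subspaces, the mapping $x\mapsto\xi_r+g\,(x-\xi_r)$ sends $E_j$ into $E_{j+1}$, and*

$$
\operatorname{dist}(\xi_r,E_n)=|b(r)|^n .
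$$

**Proof.** We have $|b|=1$ on the imaginary axis, and multiplication by $b$ or $bg$ preserves $\mathcal H^2$. Hence $E_j$ is closed, $E_j\subset E_{j+1}$ and $gE_j\subset E_{j+1}$. Since $g(r)=1$, we also have $b(1-g)\xi_r\in\mathcal H^2$, that is, $(1-g)\xi_r\in E_1$. Finally, $(b^n-b(r)^n)\xi_r\in\mathcal H^2$ and $\xi_r\perp\mathcal H^2$. Therefore
$\operatorname{dist}(\xi_r,E_n)=\operatorname{dist}(b^n\xi_r,\mathcal H^2)=|b(r)|^n$. □

## 2. Examples and Lower Bounds

In this section $\dim H=\infty$ and $s\ge4k$. Since $\bar\rho\le2k/s^2$ and $l\le s/4$, we have

$$
\bar\rho k\le\frac18,\qquad \eta\le2\bar\rho s\le\min\Big\{1,\frac{64}{15\kappa}\Big\}.\tag{5}
$$

In each example we choose $r>0$. The mapping *with symbol* $g$ is then $x\mapsto\xi_r+g\,(x-\xi_r)$. For a continuous function $h\ge0$, the function

$$
\varphi(x)=\frac12\int_{\mathbb R}h\,|x-\xi_r|^2\,dt\tag{6}
$$

is proper, convex and lower semicontinuous, and $J^\lambda$ has symbol $1/(1+\lambda h)$. We will choose the operators so that the symbols seen by the method satisfy Lemma 1.5.

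**Theorem 2.1.** *Let $\dim H=\infty$ and $s\ge4k$, and let (2) hold. For every two-map method with $n$ calls there are admissible data with $\|x^*\|=1$ such that, even with exact answers,*

$$
\|\hat x-x^*\|\ge\exp\Big(-\frac{9n\sqrt\eta}{\kappa}\Big)\ge\exp\Big(-\frac{19n}{\kappa^{3/2}}\Big).\tag{7}
$$

**Proof.** Take $E=L^2(\mathbb R;\mathbb C)$ and define $r>0$ by $\chi(r)=1/\kappa$. Then $r\le1/\kappa\le\frac14$. Write $-s\chi(it)=h(t)+i\omega(t)$, so that $h\ge0$ and $|\omega|\le s/2$. For $\lambda\in\{\rho,\gamma\}$, put

$$
\sigma_\lambda=(1-\lambda\mu)\frac{i\omega}{1+\lambda h+i\lambda\omega}.
$$

Then $|\sigma_\lambda|\le s/2$ and

$$
\operatorname{Re}\sigma_\lambda=\frac{(1-\lambda\mu)\lambda\omega^2}{|1+\lambda h+i\lambda\omega|^2}\ge0 .
$$

Consequently the function (6) and the mappings

$$
Ax=Bx=-l(x-\xi_r),\quad Sx=(k+\sigma_\rho)(x-\xi_r),\quad Tx=(k+\sigma_\gamma)(x-\xi_r)
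$$

are admissible data, with solution $x^*=y^*=\xi_r$. The symbols of $G_1,G_2,F$ are $g_\rho,g_\gamma,g_\rho g_\gamma$, where

$$
g_\lambda=\frac{1-\lambda\mu-\lambda\sigma_\lambda}{1+\lambda h}
=\frac{1-\lambda\mu}{1+\lambda h+i\lambda\omega}
=\frac{1-\lambda\mu}{1-\lambda s\chi}.
$$

Since $s\chi(r)=\mu$, we have $g_\lambda(r)=1$. By Lemma 1.4, all three symbols satisfy the hypotheses of Lemma 1.5 with $b=b_{\rho s}b_{\gamma s}$, and

$$
b(r)\ge\exp\big(-6(\sqrt{\rho s}+\sqrt{\gamma s})/\kappa\big)\ge\exp(-9\sqrt\eta/\kappa).
$$

Lemma 1.3 gives the first inequality in (7), and (5) gives the second. □

When both step sizes approach $\bar\rho$, the number $\delta$ tends to zero and (7) is no longer sharp for one-map methods. To cover the whole range (2), we use operators that do not commute.

**Theorem 2.2.** *Let $\dim H=\infty$ and $s\ge4k$, and let (2) hold. For every one-map method with $n$ calls there are admissible data with $\|x^*\|=1$ such that, even with exact answers,*

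$$
\|\hat x-x^*\|\ge\exp\Big(-\frac{27n\delta}{\sqrt\eta}\Big).\tag{8}
$$

**Proof.** Let $\lambda_-=\min\{\rho,\gamma\}$ and $\lambda_+=\max\{\rho,\gamma\}$. By (3),

$$
\delta\ge\mu\lambda_+(1-\lambda_-/\bar\rho).\tag{9}
$$

If $\lambda_-\le\lambda_+/2$, then $\delta\ge\mu\lambda_+/2\ge\eta/(3\kappa)$, and (8) follows from (7). We therefore assume $\lambda_->\lambda_+/2$.

First we describe a family of admissible operators. Let $\mathbb H=\mathbb C\oplus\mathbb C\mathbf j$ be the quaternions and let $E=L^2(\mathbb R;\mathbb H)$. For $a,x\in\mathbb H$ we have $|ax|=|a||x|$ and $\langle ax,x\rangle=(\operatorname{Re}a)|x|^2$. Put

$$
\mu'=\frac{\mu}{1-\bar\rho l},\qquad 
\sigma=\frac{\sqrt{s^2-k^2}}{1-\bar\rho l},\qquad
\psi=\arctan\frac{\lambda_-\sigma}{1-\lambda_-\mu'} .
$$

By (5), $\mu'\le\min\{k,\frac87\mu\}$. The identity $\theta(\bar\rho)=1$ gives

$$
(1-\bar\rho k)^2+\bar\rho^2(s^2-k^2)=(1-\bar\rho l)^2,
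\quad\text{and hence}\quad \mu'^2+\sigma^2=2\mu'/\bar\rho.\tag{10}
$$

Let $\lambda\in\{\rho,\gamma\}$, and let $q$ be a unit quaternion with real part $\cos\psi$. Then

$$
\frac{1-\lambda\mu'}{\cos\psi}\,q=1-\lambda(\mu'+W),\tag{11}
$$

where $W$ is purely imaginary and $|W|=(1/\lambda-\mu')\tan\psi\le\sigma$. Define

$$
\mathsf S(\lambda,q)=k+(1-\bar\rho l)W,\qquad 
\mathsf A(\lambda,q)=-l\,\frac{1-\bar\rho\,\mathsf S(\lambda,q)}{1-\bar\rho l}.
$$

We have $\operatorname{Re}\mathsf S=k$ and $|\mathsf S|\le s$, and (10) gives $|\mathsf A|\le l$. Moreover,

$$
\mathsf A+\mathsf S=\frac{\mathsf S-l}{1-\bar\rho l}=\mu'+W .
$$

Let $q_1(t),q_2(t)$ be continuous families of unit quaternions with real part $\cos\psi$. Let $S,A,T,B$ multiply $x-\xi_r$ on the left by $\mathsf S(\rho,q_1)$, $\mathsf A(\rho,q_1)$, $\mathsf S(\gamma,q_2)$, $\mathsf A(\gamma,q_2)$, respectively. Together with (6), these are admissible data with $x^*=y^*=\xi_r$. By (11), $F$ has symbol

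$$
\frac{\vartheta\,q_1q_2}{(1+\rho h)(1+\gamma h)},\qquad 
\vartheta=\frac{(1-\rho\mu')(1-\gamma\mu')}{\cos^2\psi}.\tag{12}
$$

Next we estimate $\vartheta$. From (10) and the definition of $\psi$,

$$
\vartheta=\frac{1-\lambda_+\mu'}{1-\lambda_-\mu'}\Big[1-2\lambda_-\mu'\Big(1-\frac{\lambda_-}{\bar\rho}\Big)\Big]\in(0,1).
$$

We have $\lambda_+-\lambda_-\le\lambda_+(1-\lambda_-/\bar\rho)$ and $1-\lambda_-\mu'\ge\frac78$. With (9) this yields

$$
1-\vartheta\le\Big(\frac87+2\Big)\mu'\lambda_+\Big(1-\frac{\lambda_-}{\bar\rho}\Big)\le4\delta.\tag{13}
$$

Also $1-\vartheta\le(\rho+\gamma)\mu'\le\eta/4$ by (12). Define $r>0$ by $\chi(r)=(1-\vartheta)/\eta$. Then $r\le\min\{\frac14,4\delta/\eta\}$.

Finally we choose $h,q_1,q_2$. The number $1-\eta\chi(it)$ has real part at least $1$ and imaginary part at most $\eta/2$ in modulus. We may therefore define continuous functions $h\ge0$ and $\beta$, with $|\beta|\le\eta/2$, by

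$$
1-\eta\chi(it)=(1+\rho h)(1+\gamma h)\,e^{-i\beta}.
$$

Since $\lambda_-s\ge\eta/3$ and $\sigma\ge\sqrt{15}\,s/4$, we have $\psi\ge\arctan(0.3\eta)\ge\eta/4\ge|\beta|/2$. Thus $a=\cos\psi/\cos(\beta/2)$ lies in $(0,1]$. Put

$$
q_1=e^{i\beta/2}\big(a+\sqrt{1-a^2}\,\mathbf j\big),\qquad 
q_2=\big(a-\sqrt{1-a^2}\,\mathbf j\big)e^{i\beta/2}.
$$

Both are unit quaternions with real part $\cos\psi$, and $q_1q_2=e^{i\beta}$. The symbol (12) is now the complex rational function $g=\vartheta/(1-\eta\chi)$, and $g(r)=1$.

Apply Lemma 1.5 with $b=b_\eta$, regarding its subspaces as subspaces of $E$. Lemma 1.4 gives $b(r)\ge\exp(-24\delta/\sqrt\eta)$, and Lemma 1.3 gives (8). □

When $l=0$, both examples have $A=B=0$, so they cover case (I). For case (II) we use the errors permitted by Definition 1.2, however small the method requires them to be.

**Theorem 2.3.** *Under the hypotheses of Theorems 2.1 and 2.2, the right-hand sides of (7) and (8) remain lower bounds for the worst-case errors of two-map and one-map methods, respectively, when $\varphi$ is restricted to indicator functions of simplices.*

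**Proof.** Run the method with exact answers on the data given by Theorem 2.1 or 2.2. List all resolvent values $y_j=J^{\lambda_j}v_j$, $1\le j\le N$, that occur in computing the answers and $Fx^*$. Choose orthonormal vectors $e_1,\dots,e_N$ orthogonal to all the $y_j$ and $v_j$. For $\epsilon>0$, put

$$
K=\operatorname{conv}\{y_j+\epsilon e_j:1\le j\le N\},\qquad c=\frac1\epsilon\sum_j\varphi(y_j)e_j .
$$

Then $K$ is a simplex. Replace $\varphi$ by its indicator function, and $S,T$ by $S+c,T+c$. The new data are admissible. The effect on $G_1,G_2$ is to replace $J^\lambda v$ by $P_K(v-\lambda c)$, which is the minimizer of $\lambda\langle c,\cdot\rangle+\frac12\|\cdot-v\|^2$ on $K$.

Fix $j$ and write $P_K(v_j-\lambda_jc)=y+\epsilon e$, where $y=\sum t_iy_i$ and $e=\sum t_ie_i$ are convex combinations. Then $\langle c,y+\epsilon e\rangle=\sum t_i\varphi(y_i)\ge\varphi(y)$. Comparison with the vertex $y_j+\epsilon e_j$ gives

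$$
\lambda_j\varphi(y)+\tfrac12\|y-v_j\|^2+\tfrac12\epsilon^2\|e\|^2
\le\lambda_j\varphi(y_j)+\tfrac12\|y_j-v_j\|^2+\tfrac12\epsilon^2 .
$$

The point $y_j$ minimizes the $1$-strongly convex function $\lambda_j\varphi+\frac12\|\cdot-v_j\|^2$. Hence $\|y-y_j\|^2+\epsilon^2\|e\|^2\le\epsilon^2$, that is,

$$
\|P_K(v_j-\lambda_jc)-y_j\|\le\epsilon .
$$

It follows that every requested value, and also $Fx^*$, changes by at most $2\epsilon$. For small $\epsilon$ the old answers are therefore permitted answers for the new data, and the method returns the same $\hat x$. The new fixed point is within $2\epsilon/(1-\theta(\rho)\theta(\gamma))$ of $x^*$.

To keep this point in the unit ball, start from the same examples with $R\xi_r$ in place of $\xi_r$, where $0<R<1$. This multiplies $\|x^*\|$ and the lower bounds by $R$. Now let $\epsilon\to0$ and then $R\to1$. □

**Remark 2.4.** The estimate (13) did not use $\lambda_->\lambda_+/2$. Taking $h=0$ and $\beta=0$ gives data with $Fx-x^*=\vartheta(x-x^*)$. For any $\alpha_n\in[0,1]$, the Mann iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nFx_n$ then satisfies $\|x_n-x^*\|\ge(1-4\delta)^n\|x_0-x^*\|$. Since $\delta\le\mu\bar\rho\le\min\{\frac18,3\kappa^{-2}\}$, it needs at least order $\delta^{-1}\log(1/\varepsilon)$ steps, and hence at least order $\kappa^2\log(1/\varepsilon)$.

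**Remark 2.5.** For $\rho=\gamma$, the example in Theorem 2.1 has $A=B$ and $S=T$, so it reduces to a single variational inequality. Thus any deterministic method that sees only inexact values of $P_K(I-\rho S)$, with a fixed $\rho<2k/s^2$, needs order $\kappa^{3/2}\log(1/\varepsilon)$ calls or more. With separate access to $S$ and $P_K$, Tseng's method [17] needs only $O(\kappa\log(1/\varepsilon))$.

**Remark 2.6.** If $\partial\varphi$ may be replaced by an arbitrary maximal monotone operator, the order $\kappa^2$ cannot be improved. Take the operator $Mx=-it(x-\xi_r)$ with $r=\mu$, and put $\sigma_\lambda=0$ in the proof of Theorem 2.1. Then $g_\lambda=(1-\lambda\mu)/(1-\lambda p)$. Lemma 1.5 applies with a product $b$ vanishing at $1/\rho$ and $1/\gamma$, and
$b(r)\ge e^{-3(\rho+\gamma)\mu}\ge e^{-13/\kappa^2}$. The proof of Lemma 1.3 applies with $UMU^*$ as the lifted operator.

## 3. Algorithms and Convergence

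We now construct a one-map method that matches Theorem 2.2. Until Theorem 3.6, $H$ is any real Hilbert space and $s\ge4k$ is not required.

The method combines three known devices: accelerated proximal gradient steps [5], [13] with inexact gradients [15], accumulated regularization [2], [10], and the hybrid proximal extragradient step [16]. They apply because a composition of two proximal mappings is a proximal gradient step for a Moreau envelope (see [7]). We will see that $F$ behaves like such a step for about $\eta^{-1/2}$ accelerated iterations.

Put $D=I-F$ and $L=(\rho+\gamma)(s+l)$, so that $\delta\le L\le2\eta$.

**Algorithm 3.1.** *Given $w,c\in H$, $\nu>0$ and an integer $N\ge1$, put $u_0=v_0=w$ and $t_i=2/(i+2)$. For $0\le i<N$, compute*

$$
\begin{cases}
y_i=(1-t_i)u_i+t_iv_i,\\
u_{i+1}=(Fy_i+\nu c)/(1+\nu),\\
v_{i+1}=u_i+(u_{i+1}-u_i)/t_i .
\end{cases}
$$

*Return $\mathcal A(w,c,\nu,N)=u_N$.*

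**Algorithm 3.2.** *Let $m$ be the least nonnegative integer with $4^{m+2}L>1$. For $0\le j\le m$, put*

$$
N_j=2^{m-j},\qquad\tau_j=2^{13}/N_j^2,\qquad\nu_j=\tau_0+\dots+\tau_j .
$$

*Given $x_n$, put $w_0=x_n$ and compute*

$$
\begin{cases}
w_{j+1}=\mathcal A\big(w_j,\ \nu_j^{-1}\sum_{i=0}^j\tau_iw_i,\ \nu_j,\ N_j\big),&0\le j\le m,\\
x_{n+1}=x_n-\tau_0^{-1}Dw_{m+1}.
\end{cases}
$$

One step $x_n\mapsto x_{n+1}$ uses $2^{m+1}$ evaluations of $F$. By the choice of $m$,

$$
2^{-m}<4\sqrt L,\qquad\text{and either } m=0\text{ or }4^mL\le\tfrac14 .\tag{14}
$$

**Lemma 3.3.** *The mapping $D$ is $(\delta/12)$-strongly monotone.*

**Proof.** For $x,x'\in H$, put $u=x-x'$, $v=G_2x-G_2x'$, $w=Fx-Fx'$ and

$$
f=\rho\big[(A+S)G_2x-(A+S)G_2x'\big],\qquad g=\gamma\big[(B+T)x-(B+T)x'\big].
$$

Then $\|w\|\le\|v\|\le\|u\|$. Let $X=2\langle f,v\rangle$, $Y=2\langle g,u\rangle$, $a_1=\rho/\bar\rho$ and $a_2=\gamma/\bar\rho$. The mappings $A+S$ and $B+T$ are $\mu$-strongly monotone, and $\theta(\bar\rho)=1$. Therefore

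$$
X\ge2\rho\mu\|v\|^2,\quad Y\ge2\gamma\mu\|u\|^2,\quad \|f\|^2\le a_1X,\quad\|g\|^2\le a_2Y .
$$

Put $Z=2\langle u-w,u\rangle=\|u\|^2-\|w\|^2+\|u-w\|^2$. Since resolvents are firmly nonexpansive,

$$
\begin{aligned}
Z&\ge X-\|f\|^2+Y-\|g\|^2+\|u-g-v\|^2+\|v-f-w\|^2+\|u-w\|^2\\
&\ge X-\|f\|^2+Y-\|g\|^2+\tfrac13\|f+g\|^2 .
\end{aligned}
$$

Now $Y-\|g\|^2\ge(1-a_2)\|g\|^2$ and $\|g\|^2+\frac13\|f+g\|^2\ge\frac14\|f\|^2$. Hence

$$
Z\ge X-\Big(1-\frac{1-a_2}4\Big)\|f\|^2\ge\frac{1-a_2}4X .
$$

In the same way, $Z\ge\frac{1-a_1}4Y$. Averaging these bounds and using (3), we get $Z\ge\frac\delta4\|w\|^2$. Since $\delta\le2$, it follows that $\|u\|^2\le Z+\|w\|^2\le6Z/\delta$. □

**Lemma 3.4.** *Let $z$ be the unique solution of $Dz+\nu(z-c)=0$. If $N=1$ or $LN^2\le\frac14$, then*

$$
\|\mathcal A(w,c,\nu,N)-z\|^2\le\frac8{\nu N^2}\|w-z\|^2 .
$$

**Proof.** The point $z$ is the fixed point of $\Phi=(F+\nu c)/(1+\nu)$, which is a contraction with constant $1/(1+\nu)$. This settles the case $N=1$.

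Suppose that $LN^2\le\frac14$. Put $d_1=\rho(A+S)G_2z$, $d_2=\gamma(B+T)z$ and

$$
\begin{aligned}
f(x)&=\min_{u}\big\{\gamma\varphi(u)+\tfrac12\|u-x+d_2\|^2\big\}+\langle d_1+d_2,x\rangle,\\
g(x)&=\tfrac{\rho}{1+\nu}\,\varphi\big((1+\nu)x-\nu c\big)+\tfrac\nu2\|x-c\|^2 .
\end{aligned}
$$

These functions are used only in the analysis. The function $f$ is convex, $\nabla f$ is $1$-Lipschitz, and $x-\nabla f(x)=J^\gamma(x-d_2)-d_1$. The function $g$ is $\nu$-strongly convex, and $(I+\partial g)^{-1}=(J^\rho+\nu c)/(1+\nu)$. Thus

$$
\Phi y=(I+\partial g)^{-1}\big(y-\nabla f(y)+e(y)\big),
$$

where

$$
e(y)=\big[G_2y-J^\gamma(y-d_2)\big]-\big[\rho(A+S)G_2y-d_1\big].
$$

The two brackets have norms at most $\gamma(s+l)\|y-z\|$ and $\rho(s+l)\|y-z\|$. Hence $\|e(y)\|\le L\|y-z\|$. In particular $e(z)=0$, so $z$ minimizes $f+g$. The function $\Psi=f+g-f(z)-g(z)$ therefore satisfies $\Psi\ge\frac\nu2\|\cdot-z\|^2$.

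For $y^+=\Phi y$ and any $x\in H$,

$$
\begin{aligned}
f(y^+)&\le f(x)+\langle\nabla f(y),y^+-x\rangle+\tfrac12\|y^+-y\|^2,\\
g(y^+)&\le g(x)+\langle y-\nabla f(y)+e(y)-y^+,\,y^+-x\rangle .
\end{aligned}
$$

Adding these inequalities gives

$$
\Psi(y^+)+\tfrac12\|y^+-x\|^2\le\Psi(x)+\tfrac12\|y-x\|^2+\langle e(y),y^+-x\rangle.\tag{15}
$$

Let $V=\max_{0\le i\le N}\|v_i-z\|$. Since $u_{i+1}=(1-t_i)u_i+t_iv_{i+1}$, each $y_i$ is a convex combination of $v_0,\dots,v_i$. Thus $\|e(y_i)\|\le LV$.

Apply (15) with $y=y_i$ and $x=(1-t_i)u_i+t_iz$. Here $y-x=t_i(v_i-z)$ and $y^+-x=t_i(v_{i+1}-z)$. Convexity of $\Psi$ gives

$$
\frac{\Psi(u_{i+1})}{t_i^2}+\frac12\|v_{i+1}-z\|^2
\le\frac{1-t_i}{t_i^2}\Psi(u_i)+\frac12\|v_i-z\|^2+\frac{LV^2}{t_i},
$$

where the term containing $\Psi(u_i)$ is absent for $i=0$. We have $(1-t_i)/t_i^2\le1/t_{i-1}^2$ and $\sum_{i<N}1/t_i\le N^2$. Summation gives, for $1\le i\le N$,

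$$
\frac{(i+1)^2}4\Psi(u_i)+\frac12\|v_i-z\|^2\le\frac12\|w-z\|^2+\frac14V^2 .
$$

It follows that $V^2\le2\|w-z\|^2$, and then that $\Psi(u_N)\le4\|w-z\|^2/N^2$. The lower bound on $\Psi$ proves the lemma. □

**Theorem 3.5.** *Let the data be admissible and let (2) hold. With exact evaluations, the sequence of Algorithm 3.2 satisfies*

$$
\|x_n-x^*\|\le\exp\Big(-\frac{c_0M\delta}{\sqrt\eta}\Big)\|x_0-x^*\|,\tag{16}
$$

*where $M=2^{m+1}n$ is the number of evaluations of $F$ and $c_0=2^{-22}$. If the evaluations in step $n$ have errors at most $\epsilon_n$, then*

$$
\|x_{n+1}-x^*\|\le q\|x_n-x^*\|+C_m\epsilon_n,\qquad q=e^{-\delta/(24\tau_0)},\tag{17}
$$

*where $C_m$ depends only on $m$. In particular, $(x_n,G_2x_n)\to(x^*,y^*)$ strongly whenever $\epsilon_n\to0$.*

**Proof.** Consider one step with exact evaluations. Let $z_j$ be the zero of

$$
D_j=D+\sum_{i=0}^j\tau_i(I-w_i).
$$

Put $w=w_{m+1}$, $d=\|x_n-z_0\|$ and $\zeta=1/32$. Since $\nu_jN_j^2\ge2^{13}$, Lemma 3.4 and (14) give

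$$
\|w_{j+1}-z_j\|\le\zeta\|w_j-z_j\| .
$$

For $j\ge1$ we have $D_{j-1}z_j=\tau_j(w_j-z_j)$ and $D_{j-1}z_{j-1}=0$. Monotonicity gives $\langle w_j-z_j,z_j-z_{j-1}\rangle\ge0$, and hence $\|w_j-z_j\|\le\|w_j-z_{j-1}\|$. By induction, $\|w_j-z_j\|\le\zeta^jd$. Consequently

$$
\|w_{j+1}-w_j\|\le(1+\zeta)\zeta^jd,\qquad\|w-w_j\|\le2\zeta^jd,\qquad \|w-z_m\|\le\zeta^{m+1}d .
$$

The mapping $D_m$ has Lipschitz constant at most $2+\nu_m\le2\tau_m$, and $\tau_j=4^j\tau_0$. Therefore

$$
\begin{aligned}
\|D_0w\|&\le\|D_mw\|+\sum_{j=1}^m\tau_j\|w-w_j\|\\
&\le\Big(2\zeta(4\zeta)^m+\frac{8\zeta}{1-4\zeta}\Big)\tau_0d\le\frac38\tau_0d .
\end{aligned}
$$

Also $\|w-x_n\|\ge d-\|w_1-z_0\|-\|w-w_1\|\ge\frac34d$. Thus $\|D_0w\|\le\frac12\tau_0\|w-x_n\|$.

Expanding the square and using Lemma 3.3 with $Dx^*=0$, we obtain

$$
\begin{aligned}
\|x_{n+1}-x^*\|^2
&=\|x_n-x^*\|^2-\frac2{\tau_0}\langle Dw,w-x^*\rangle-\|w-x_n\|^2+\frac{\|D_0w\|^2}{\tau_0^2}\\
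&\le\|x_n-x^*\|^2-\frac\delta{6\tau_0}\|w-x^*\|^2-\frac34\|w-x_n\|^2 .
\end{aligned}
$$

By (14) and $\delta\le\min\{2,L\}$, we have $\delta/\tau_0\le2^{-12}$. Since $\|w-x^*\|^2+\|w-x_n\|^2\ge\frac12\|x_n-x^*\|^2$, it follows that

$$
\|x_{n+1}-x^*\|^2\le\Big(1-\frac\delta{12\tau_0}\Big)\|x_n-x^*\|^2\le q^2\|x_n-x^*\|^2 .
$$

This proves (16), because (14) and $L\le2\eta$ give

$$
\frac{n\delta}{24\tau_0}=\frac{2^mM\delta}{48\cdot2^{13}}\ge2^{-22}\,\frac{M\delta}{\sqrt\eta}.
$$

One step consists of finitely many evaluations of the nonexpansive mapping $F$ and linear combinations whose coefficients depend only on $m$. Errors of size at most $\epsilon_n$ therefore move its output by at most $C_m\epsilon_n$. This proves (17). The last assertion follows from $q<1$ and the continuity of $G_2$. □

Combining Theorem 3.5 with Section 2, we obtain the main result.

**Theorem 3.6.** *Let $\dim H=\infty$, $s\ge4k$ and $0<\varepsilon\le\frac12$, and let (2) hold. Let $n_1(\varepsilon)$ and $n_2(\varepsilon)$ be the least numbers of calls with which a one-map method and a two-map method, respectively, achieve worst-case error at most $\varepsilon$. Write $\asymp$ for equality up to absolute positive factors. Then:*

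(i) $n_1(\varepsilon)\asymp\dfrac{\sqrt\eta}{\delta}\log\dfrac1\varepsilon$.

(ii) *The same formula holds for $n_2(\varepsilon)$ if $\min\{\rho,\gamma\}\le\bar\rho/2$.*

(iii) *The minima of $n_1(\varepsilon)$ and $n_2(\varepsilon)$ over all $\rho,\gamma$ satisfying (2) are both $\asymp\kappa^{3/2}\log(1/\varepsilon)$.*

*All three statements remain true if $\varphi$ is restricted to indicator functions.*

**Proof.** Run Algorithm 3.2 from $x_0=0$ for $\lceil24\tau_0\delta^{-1}\log(2/\varepsilon)\rceil$ steps, with tolerance $(1-q)\varepsilon/(2C_m)$. By (17), the error is at most $\varepsilon$. The number inside the ceiling exceeds one, and $2^m\tau_0<2^{15}\sqrt{2\eta}$. Hence

$$
n_2(\varepsilon)\le n_1(\varepsilon)=O\big(\sqrt\eta\,\delta^{-1}\log(1/\varepsilon)\big).
$$

The lower bound in (i) is Theorem 2.2. In (ii), (9) gives $\delta\ge\eta/(4\kappa)$, so the lower bound follows from Theorem 2.1. That theorem also gives the lower bound in (iii). For the upper bound in (iii), take $\rho=\gamma=\bar\rho/2$. Since $\bar\rho\ge2\mu/s^2$, we then have

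$$
\frac{\sqrt\eta}\delta=\frac2\mu\sqrt{\frac s{\bar\rho}}\le\sqrt2\,\kappa^{3/2}.
$$

The last assertion follows from Theorem 2.3. □

**Remark 3.7.** Suppose that the two inequalities have different constants $k_i,s_i,l_i$ satisfying condition (8) of [8], and let $\theta_1,\theta_2$ be the corresponding contraction factors. The proof of Theorem 3.5 applies with $L=\rho(s_1+l_1)+\gamma(s_2+l_2)$ and with the monotonicity modulus $1-\theta_1\theta_2\le\min\{1,L\}$ in place of $\delta/12$. It gives $O\big(\sqrt L\,(1-\theta_1\theta_2)^{-1}\log(1/\varepsilon)\big)$ evaluations. Up to an absolute constant, this is $\sqrt L$ times the bound that follows from the proof of [8, Theorem 3.5].

We do not claim optimality for unequal constants, and we have not determined the order of $n_2(\varepsilon)$ when both step sizes approach $\bar\rho$. The absolute constants in Algorithm 3.2 were chosen to keep the proof short and have not been optimized.
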